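# Reactive Policies Smaller Than Lookup Tables for Deterministic, Rarely Branching and Noisy Planning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reactive policy selects an action in one feed-forward pass, without search. For a problem with $n$ binary state variables, such a policy can always be built from a table with $2^n$ entries. We ask when a network is guaranteed to be much smaller, assuming a polynomial-size problem description and polynomially many actions. We show that every deterministic problem has an exactly optimal policy network of size $2^{n-\Omega(\sqrt n)}$. If optimal plans have polynomial length, the size improves to $2^{n-\Omega(n/\log n)}$, and for STRIPS problems the depth is then polynomial. We obtain near-optimal networks with superpolynomial savings for polynomial-horizon probabilistic problems in which low-entropy branching is rare. For noisy problems with polynomial horizon, size $2^{C+o(n)}$ suffices, where $C$ is the Shannon capacity of the transition model. These are existence results, and probabilistic problems with frequent low-entropy branching remain open.

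## Introduction

Online planners pay for search at every decision. Issakkimuthu, Fern, and Tadepalli (2018) proposed replacing that search with a Deep Reactive Policy (DRP), a feed-forward network built for one planning problem. They asked whether the problem description could guide the design of the network, and they stated representation theorems for networks that follow its dependency structure. Those theorems assert only that a finite network exists. The authors also set aside navigation problems, where they saw no opportunity for a network to generalize across states.

This leaves a basic question. Does a compact problem description guarantee a policy network that is substantially smaller than a lookup table? A problem with $n$ variables can encode an arbitrary nondeterministic computation on nearly $n$ bits of memory, so there is no evident reason why it should. To our knowledge, no general bound saved more than a polynomial factor over $2^n$, even for STRIPS.

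We prove three results for problems with polynomial-size descriptions and $A\le\mathrm{poly}(n)$ actions.

1. Every deterministic problem has an optimal DRP of size $2^{n-\Omega(\sqrt n)}$. If optimal plans have at most $H\le\mathrm{poly}(n)$ steps, the size is $2^{n-\Omega(n/\log n)}$. It is $2^{(1-\Omega(1))n}$ when $H\log A=O(n)$.
2. A polynomial-horizon probabilistic problem has a near-optimal DRP of size $2^{n-\Omega(n/((J+1)\log n))}$, provided $J=o(\sqrt n/\log n)$. Here $J$ bounds, with high probability, the number of low-entropy deviations from the most likely outcome before a high-entropy event.
3. A polynomial-horizon problem whose transitions have capacity $C$ has a near-optimal DRP of size $2^{C+o(n)}$. For approximating continuation values under arbitrary reward tables, this exponent is exact for every transition model.

The first result is the main one. Its difficulty is that a network has no random-access memory. A search procedure may use a table that is $K$ times smaller than the state space, but if it reads that table $K$ times in sequence, unrolling it loses the whole saving. We design a search that runs both forward and backward from the current state and makes all its reads in far fewer than $K$ rounds.

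We note the limits of these results. The networks are still exponentially large. They do not have the sparse connectivity studied by Issakkimuthu et al., and we do not claim that gradient descent finds them. A problem that flips one fair coin at every step need not gain from any of our bounds.

## Related Work

Reactive policies go back to universal plans (Schoppers 1987), whose size was questioned by Ginsberg (1989). Polynomial-size policies for all factored MDPs would imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Allender et al. 2002). The generic upper bound is $O(2^n/n)$ gates per output bit (Lupanov 1958). Work on pattern databases studies memory against search time (Korf 1997; Holte and Hernádvölgyi 1999) and obtains lossless compression by constant factors (Breyer and Korf 2010). Learned policies and search control can be compact in particular domains (Toyer et al. 2018; Drexler et al. 2026).

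The closest results in spirit are the circuits of size $2^{4n/5+o(n)}$ for inverting efficiently computable functions (Mazor and Pass 2024; Hirahara, Ilango, and Williams 2024), which build on Fiat and Naor (1999). We use them to undo a single transition. Barnes et al. (1998) decide reachability on $N$ nodes in polynomial time and space $N/2^{\Theta(\sqrt{\log N})}$. Their saving has the same form as ours and also comes from a recursion on path length. However, their running time exceeds $N$, so it gives no small circuit.

Several ingredients are borrowed. Bounds from landmarks are standard (Goldberg and Harrelson 2005). Our rank-sampling step is related to Cohen (1997) and Fineman (2024), and batching lookups by sorting is classical (Paul 1976). The capacity bound combines randomized Bellman operators (Rust 1997) with ideas from channel resolvability and importance sampling (Han and Verdú 1993; Chatterjee and Diaconis 2018). Its converse is a greedy code construction in the manner of Feinstein (1954).

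## Planning Problems and Reactive Policies

States are elements of $\{0,1\}^n$, and there are $2\le A\le\mathrm{poly}(n)$ actions. Logarithms are base two. The letter $p$ denotes a polynomial in $n$, not always the same one. Hidden constants may depend on the polynomial bounds and the in-degree bound below, and $n$ is sufficiently large.

A *deterministic problem* is given by a polynomial-size circuit that computes the goal test, the applicability of each action $a$, its positive integer cost, and its successor $f_a(s)$. A policy is *optimal* if it follows a cheapest plan from every solvable state.

A *probabilistic problem* has horizon $H\le\mathrm{poly}(n)$. As in the DBNs described by RDDL (Sanner 2010), the next-state variables are independent given $(s,a)$. A polynomial-size circuit computes their probabilities and the reward $R(s,a)\in[0,1]$ as binary fractions. We write $P(s'|s,a)$ for the transition function, and $V^*_\tau,Q^*_\tau$ for the optimal values with $\tau$ steps remaining. A policy receives $s$ and $\tau$. It is *$\epsilon$-optimal* if its expected total reward is within $\epsilon$ of $V^*_H(s)$ from every $s$. We assume $1/\epsilon\le\mathrm{poly}(n)$.

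A problem has *bounded in-degree* if, for each action, each next-state variable depends on at most $k=O(1)$ current variables. Applicability tests and rewards are unrestricted, so STRIPS problems have $k=1$.

A DRP is a feed-forward ReLU network with weights and biases in $\{-1,0,1\}$, possibly with skip connections. It selects the action with the largest output. Its *size* is its number of connections. Each Boolean gate needs only constantly many ReLU units, so we construct Boolean circuits throughout.

## Networks for Deterministic Problems

**Batched Evaluation.** A routine has *cost* $(L,W,D)$ if, for every $q\ge1$, a circuit of size at most $L+qW$ and depth at most $D$ evaluates it on $q$ inputs. We call $L$ the *load* and $W$ the *work*. An ordinary circuit is a routine with load zero.

Suppose a routine runs in stages, and stage $i$ applies a routine of cost $(L_i,W_i,D_i)$ to $b_i$ inputs. Its cost is then
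$$\Big(\sum_i L_i,\ \sum_i b_iW_i,\ \sum_i D_i\Big). \tag{1}$$
Thus load is paid once per stage, however wide the stage is. All lists below are padded to fixed lengths.

**Lemma 1.** *Lookup in a table with $m\le2^p$ entries, whose keys and values have $p$ bits, has cost $(mp,p,p)$.*

*Proof.* Divide the queries into groups of at most $m$. For each group, sort the queries together with the table by key, putting table entries first in ties. A parallel prefix computation copies each value to the queries with the same key. Then sort the queries back. Sorting networks (Batcher 1968) give size $mp$ and depth $p$ per group. □

**Predecessors.** We also need to move backward by one step. For general models we use the following theorem (Mazor and Pass 2024; Hirahara, Ilango, and Williams 2024): if $f:\{0,1\}^n\to\{0,1\}^n$ has a polynomial-size circuit, then a circuit of size $2^{4n/5+o(n)}$ finds a preimage of every point in its image.

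**Lemma 2.** *Let $f:\{0,1\}^n\to\{0,1\}^n$ have a polynomial-size circuit. There is a constant $\beta>0$ such that, for every $t\le 2^n$, a circuit of size $\mathrm{poly}(t,n)\,2^{(1-\beta)n}$ lists $f^{-1}(y)$ whenever this set has at most $t$ elements. If each output of $f$ depends on at most $k=O(1)$ inputs, the depth is $p$.*

*Proof.* First suppose each output reads at most $k$ inputs. At least $n/2$ inputs are read by at most $2k$ outputs. Among these, greedily choose a set $F$ of at least $n/(4k^2)$ inputs such that no output reads two of them. Try all assignments outside $F$ in parallel. The preimages extending one assignment form a possibly empty subcube, which is found by testing each variable of $F$ separately. Sort the at most $t$ nonempty subcubes to the front and expand them.

In general, take a pairwise independent random subset of $\{0,1\}^n$ with density between $1/(4t)$ and $1/(2t)$. If $|f^{-1}(f(x))|\le t$, then with probability at least $1/(8t)$ the subset contains $x$ and no other preimage of $f(x)$. Hence some $O(tn)$ subsets isolate every such $x$. Apply the inversion theorem to the restriction of $f$ to each subset, using one extra bit to mark points outside it. Verify the answers and remove duplicates. □

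**Bounds and Open Paths.** The main construction applies to a directed graph with $N$ nodes and out-degree at most $A$. Arcs have nonnegative integer costs, and each node $u$ has a nonnegative integer *exit cost* $g(u)$. Names and costs have $p$ bits. Let $d(u)$ be the minimum, over paths from $u$, of the path cost plus the exit cost of its last node. Paths may have no arcs.

Fix $K$ with $\max(A,n)\le K\le N$. We assume that, apart from at most $N/K$ *crowded* nodes, every node has at most $K^3$ incoming arcs. A *neighbor routine* of cost $(L,W,D)$, with $W\ge1$, returns $g(u)$ and the outgoing arcs of $u$. If $u$ is not crowded, it also returns the incoming arcs.

Consider integer bounds $0\le\mathrm{lo}\le d\le\mathrm{hi}\le g$. A path $v_0,\dots,v_m$ is *open* if
$$\mathrm{cost}(v_i,\dots,v_j)+\mathrm{lo}(v_j)<\mathrm{hi}(v_i)\qquad\text{for all } i\le j. \tag{2}$$
Subpaths of open paths are open, and tightening the bounds creates no open paths. To *settle* a node is to store its value in a table and set $\mathrm{lo}=\mathrm{hi}=d$ there. By the case $i=j$ of (2), a settled node lies on no open path.

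Open paths are easy to find in an explicit subgraph. Define the *budget* of a path as $\min_i\{\mathrm{hi}(v_i)-\mathrm{cost}(v_i,\dots,v_m)\}$. A path is open exactly when the budget of each prefix exceeds $\mathrm{lo}$ at the end of that prefix. Appending an arc of cost $c$ to $v$ changes the budget $b$ to $\min\{b-c,\mathrm{hi}(v)\}$, which is monotone in $b$. Thus $\ell$ Bellman–Ford rounds, keeping the largest budget of an open path to each node, find all endpoints of open paths from a given source with at most $\ell$ arcs. For $K^{O(1)}$ nodes and $\ell\le2K$, this takes size $K^{O(1)}$ and depth $\ell p$.

A *scheme of radius $\ell$* consists of bounds under which all crowded nodes are settled and, for every $u$, both of the following sets have at most $K^7$ elements:

- $\mathrm{Out}(u)$, the last nodes of open paths from $u$ with at most $\ell$ arcs;
- $\mathrm{In}(u)$, the first nodes of open paths to $u$ with at most $\ell$ arcs.

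To *evaluate* a scheme at $u$ is to return the two bounds and the two sets.

**Doubling the Radius.** The central step doubles the radius without increasing the bound $K^7$, and it uses only constantly many stages.

**Lemma 3.** *Given a scheme of radius $\ell\le K$, there is a scheme of radius $2\ell$ that is evaluated with four stages of the old scheme, two stages of the neighbor routine, and two stages of lookup in a table of $pN/K$ entries. Each stage has $K^{O(1)}$ inputs. The remaining computation has size $K^{O(1)}$ and depth $\ell p$.*

*Proof.* Put $S^+(u)=\mathrm{Out}(\mathrm{Out}(u))$ and $S^-(v)=\mathrm{In}(\mathrm{In}(v))$. An open path from $u$ to $v$ with at most $2\ell$ arcs lies entirely in each of these sets. Let $\delta^+(u,w)$ be the least cost of a path from $u$ to $w$ inside $S^+(u)$ with at most $2\ell$ arcs. Define $\delta^-(w,v)$ likewise inside $S^-(v)$. A missing path has infinite cost.

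*Landmarks.* For each $u$, rank the nodes $w$ by increasing $\delta^+(u,w)+d(w)$. For each $v$, rank them by decreasing $d(w)-\delta^-(w,v)$. Omit infinite entries and break ties arbitrarily. By random sampling, some set $\Lambda$ of $O((N/K)\log N)$ nodes meets the first $K$ entries of every ranking that has at least $K$ entries. Store $d$ on $\Lambda$, and define
$$\mathrm{hi}'(u)=\min\Big\{\mathrm{hi}(u),\ \min_{x\in\Lambda}\big(\delta^+(u,x)+d(x)\big)\Big\},$$
$$\mathrm{lo}'(v)=\max\Big\{\mathrm{lo}(v),\ \max_{x\in\Lambda}\big(d(x)-\delta^-(x,v)\big)\Big\}.$$
These are valid bounds by the triangle inequality. Consider the relations
$$E^+=\{(u,w):\delta^+(u,w)+d(w)<\mathrm{hi}'(u)\},$$
$$E^-=\{(w,v):d(w)-\delta^-(w,v)>\mathrm{lo}'(v)\}.$$
By the choice of $\Lambda$, each $u$ begins fewer than $K$ pairs of $E^+$, and each $v$ ends fewer than $K$ pairs of $E^-$. Each relation therefore has fewer than $NK$ pairs.

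Settle every node that ends more than $K^2$ pairs of $E^+$ or begins more than $K^2$ pairs of $E^-$. There are at most $2N/K$ such nodes. At all other nodes use $\mathrm{lo}'$ and $\mathrm{hi}'$. This defines the new bounds.

*Counting.* Let $v_0,\dots,v_m$ be open for the new bounds, with $m\le2\ell$. It is open for the old bounds and contains no settled node. Let $c_j$ be its cost up to $v_j$, and put $z=\mathrm{hi}'(v_0)$.

If $c_j+d(v_j)<z$ for all $j$, then $(v_0,v_m)\in E^+$. Otherwise, let $j$ be the first index with $c_j+d(v_j)\ge z$. Openness gives
$$c_m+\mathrm{lo}'(v_m)<z\le c_j+d(v_j).$$
Since $\delta^-(v_j,v_m)\le c_m-c_j$, it follows that $(v_j,v_m)\in E^-$. If $j>0$, minimality of $j$ also gives $(v_0,v_{j-1})\in E^+$.

Hence $v_0$ is joined to $v_m$ by an $E^+$ pair, by an $E^-$ pair, or by an $E^+$ pair followed by one arc and an $E^-$ pair. All nodes involved are unsettled, and so none is crowded. Given $v_0$, the number of possible $v_m$ is at most $K+K^2+K\cdot A\cdot K^2$. Given $v_m$, the number of possible $v_0$ is at most $K^2+K+K\cdot K^3\cdot K^2$. Both numbers are at most $K^7$.

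*Evaluation.* Two stages of the old scheme produce $S^+(u)$ and $S^-(u)$. One neighbor stage supplies their arcs, and one lookup stage supplies the landmarks and newly settled nodes among them. Bellman–Ford then gives the new bounds at $u$. Repeat these four stages simultaneously for all nodes of $S^+(u)\cup S^-(u)$. The budget computation now yields the new sets $\mathrm{Out}(u)$ and $\mathrm{In}(u)$. □

**Exact Distances.** Iterating the lemma gives a routine for $d$.

**Lemma 4.** *Let $1\le h\le K$ and $\lambda=\log(2+h\log A/\log K)$. If every node has an optimal path with at most $h$ arcs, then $d$ can be computed at cost*
$$\big(O(h^2)(L+pN/K),\ \ K^{O(\lambda)}W,\ \ O(h^2)(D+p)\big).$$
*Without the assumption on path lengths, the same holds with $pN/h$ added to the load.*

*Proof.* Let $\ell_0=\min\{h,\lfloor\log_AK\rfloor\}$. Each node reaches at most $2K$ nodes within $\ell_0$ arcs. So at most $2N/K$ nodes are reached within $\ell_0$ arcs from more than $K^2$ nodes. Settle these and the crowded nodes, and put $\mathrm{lo}=0$ and $\mathrm{hi}=g$ elsewhere. This is a scheme of radius $\ell_0$. We evaluate it by breadth-first search in both directions, never expanding a settled node, followed by the budget computation. This takes $O(\ell_0)$ neighbor and lookup stages, each on $K^{O(1)}$ inputs.

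Apply Lemma 3 exactly $r=\lceil\log(h/\ell_0)\rceil=O(\lambda)$ times. By (1), the successive costs satisfy
$$L_{i+1}\le4L_i+2L+pN/K,\qquad W_{i+1}\le K^{O(1)}(W_i+W),$$
$$D_{i+1}\le4D_i+2D+2^i\ell_0\,p.$$
Since $4^r\ell_0\le4h^2$, we obtain a scheme of radius at least $h$ within the claimed cost.

Let $S(u)$ consist of $u$, the nodes of $\mathrm{Out}(u)$, and their successors. Return the minimum of path cost plus $\mathrm{hi}$ at the last node, over paths from $u$ inside $S(u)$ with at most $h$ arcs. This value is at least $d(u)$.

For the reverse inequality, take an optimal path $u=v_0,\dots,v_m$ with $m\le h$. If it is open, it lies in $S(u)$, and $\mathrm{hi}(v_m)\le g(v_m)$ finishes the argument. Otherwise, its shortest prefix $v_0,\dots,v_j$ that is not open lies in $S(u)$. For some $i\le j$ we then have
$$\mathrm{hi}(v_i)\le\mathrm{cost}(v_i,\dots,v_j)+\mathrm{lo}(v_j)\le\mathrm{cost}(v_i,\dots,v_j)+d(v_j)=d(v_i).$$
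So the prefix ending at $v_i$ attains $d(u)$.

For unrestricted path lengths, fix a simple optimal path from every node. Some set of $O((N/h)\log N)$ nodes meets the first $h$ nodes of each such path that has more than $h$ arcs. Store $d$ on this set, and use it in place of $\mathrm{hi}$ in the final minimum only. This adds one lookup stage. If the first $h$ arcs of the path form an open path, a stored node attains $d(u)$. If they do not, the preceding argument applies. □

**Theorem 1.** *Every deterministic problem has an optimal DRP of size $2^{n-\Omega(\sqrt n)}$. If every solvable state has an optimal plan with at most $H\le\mathrm{poly}(n)$ steps, there is an optimal DRP of size*
$$2^{\,n-\Omega\left(n/\log(2+H\log A/n)\right)}.$$
*If the problem also has bounded in-degree, this second DRP has polynomial depth.*

*Proof.* Use the state graph. Give goals exit cost zero, and give all other states an exit cost larger than the cost of any simple plan. Then $d$ is the optimal plan cost on solvable states. An optimal policy evaluates $d$ at the successors and minimizes action cost plus $d$.

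Call a state crowded if it has more than $KA$ predecessor pairs $(s,a)$, ignoring applicability. At most $2^n/K$ states are crowded. Applying Lemma 2 to each $f_a$ gives a neighbor routine with load zero and work $K^{O(1)}2^{(1-\beta)n}$.

Let $\gamma>0$ be a small constant. For the first claim, take $K=2^{\gamma\sqrt n}$ and $h=\lceil K^{1/3}\rceil$. Then $\lambda=O(\gamma\sqrt n)$, and Lemma 4 gives size
$$p\,2^n/K^{1/3}+2^{O(\gamma^2n)}\,2^{(1-\beta)n}=2^{n-\Omega(\sqrt n)}.$$

For the second claim, let $\rho=\log(2+H\log A/n)$, so that $1\le\rho=O(\log n)$. Take $h=H$ and $K=2^{\gamma n/\rho}$. Then
$$\lambda\le\rho+\log(\rho/\gamma)\le\rho\,(2+\log(1/\gamma)).$$
For small $\gamma$ we have $K^{O(\lambda)}\le2^{\beta n/2}$, so the size is at most $p\,(2^n/K+2^{(1-\beta/2)n})$. Under bounded in-degree, Lemmas 2 and 4 give depth $H^2p$. □

## Networks for Probabilistic Problems

Both constructions below use a standard fact. If $|\hat Q-Q^*_\tau|\le\epsilon/(2H)$ everywhere, then each greedy choice under $\hat Q$ loses at most $\epsilon/H$, so the greedy policy is $\epsilon$-optimal.

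**Rare Branching.** Let $\nu(s,a)$ be the most likely successor, obtained by giving each variable its more likely value, with ties broken toward zero. Fix $K$. A transition to $s'\ne\nu(s,a)$ is *diffuse* if $P(s'|s,a)\le1/K$, and is a *fork* otherwise.

A problem has *fork depth at most $J$ at level $K$* if the following holds for every policy and start state. With probability at least $1-\epsilon/(4H^2)$, at most $J$ forks occur before the first diffuse transition or the end of the horizon.

**Theorem 2.** *There is a constant $c>0$ with the following property. If a probabilistic problem has fork depth at most $J$ at a level $K\le2^{cn/((J+1)\log n)}$, then it has an $\epsilon$-optimal DRP of size $n^{O(J+1)}\,2^n/K$. Under bounded in-degree, the depth is $n^{O(J+1)}$.*

*Proof.* Put $\eta=1/\lceil8H^2/\epsilon\rceil$ and $M=H/\eta$. We may assume $K\ge\max(A,n,M+1)$, since otherwise a table meets the bound.

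*Diffuse transitions.* Let
$$\Delta(s,a,\tau)=\sum_{s'\text{ diffuse}}P(s'|s,a)\,V^*_{\tau-1}(s').$$
Sample a set $Z$ of states independently with density $q=\min\{1,p/K\}$. Restrict the sum to $Z$ and divide by $q$. If $q<1$, the terms lie in $[0,H/p]$ and their total mean is at most $H$. For a large enough polynomial $p$, Bernstein's inequality and a union bound give a set with $|Z|\le2q2^n$ for which the error is at most $\eta/3$ at all $(s,a,\tau)$. Store the values $V^*_\tau$ on $Z$.

The restricted sum is the expectation, over a simulated successor, of a quantity in $[0,HK]$. By Hoeffding's inequality, one fixed list of $K^2p$ simulator seeds approximates it within $\eta/3$ for all triples. Allowing for rounding, we obtain $\hat\Delta\ge0$ with $|\hat\Delta-\Delta|\le\eta$ and cost $(p2^n/K,\,K^{O(1)},\,p)$.

*Counting forks.* Define integers by $w_{-1}\equiv0$, $w_j(s,0)=0$, and
$$w_j(s,\tau)=\max_a\ \phi_{j,s,a,\tau}\big(w_j(\nu(s,a),\tau-1)\big),$$
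where $\phi_{j,s,a,\tau}(y)$ is the minimum of $M$ and
$$\Big\lfloor\frac{R(s,a)+\hat\Delta(s,a,\tau)}{\eta}+\sum_{s'\text{ fork}}P(s'|s,a)\,w_{j-1}(s',\tau-1)+P(\nu(s,a)|s,a)\,y\Big\rfloor.$$
Let $\hat Q_j(s,a,\tau)$ be $\eta$ times the term for $a$ in the maximum.

Let $e_j(s,a,\tau)$ be the largest probability, over policies starting with $a$, of more than $j$ forks within $\tau$ steps and before a diffuse transition. Set $e_{-1}=1$. Induction on $\tau$ gives
$$|\hat Q_j(s,a,\tau)-Q^*_\tau(s,a)|\le2\eta\tau+He_j(s,a,\tau).$$
Indeed, $\hat\Delta$ and the floor each add at most $\eta$, and truncation at $\eta M=H$ cannot increase the error. The successor errors are weighted exactly as in the Bellman recursion for $e_j$. The case $j=-1$ uses $V^*_\tau\le H$. For $j=J$ the bound is at most $\epsilon/(2H)$, so it remains to compute the $w_j$.

*Reduction to paths.* For each $j$, form a graph on the triples $(s,\tau,y)$ with $0\le\tau\le H$ and $0\le y\le M$. The exit cost is zero if $y=0$ and one otherwise. For $\tau\ge1$ and each $a$, add a zero-cost arc to $(\nu(s,a),\tau-1,y')$, where $y'\in\{0,\dots,M\}$ is least with $\phi_{j,s,a,\tau}(y')\ge y$. Omit the arc if there is no such $y'$.

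Since $\phi$ is nondecreasing, induction shows that $d(s,\tau,y)=0$ exactly when $w_j(s,\tau)\ge y$. Thus $M+1$ parallel evaluations of $d$ give $w_j$. All paths have at most $H$ arcs.

Call a triple crowded if its state has more than $KA$ preimages under $\nu$. At most a $1/K$ fraction of triples are crowded, and the others have at most $KA(M+1)\le K^3$ incoming arcs. The at most $K$ forks of a pair $(s,a)$ can be listed one variable at a time, by discarding prefixes of probability at most $1/K$. The neighbor routine therefore needs one stage each of Lemma 2, $\hat\Delta$ and $w_{j-1}$, on $K^{O(1)}$ inputs.

Apply Lemma 4 with $h=H$, so that $\lambda=O(\log n)$. The load and work of $w_j$ satisfy
$$L_j\le p\,(L_{j-1}+2^n/K),\qquad W_j\le K^{O(\log n)}\big(W_{j-1}+2^{(1-\beta)n}\big),$$
with constants independent of $j$. The final size is
$$n^{O(J+1)}\,2^n/K+K^{O((J+1)\log n)}\,2^{(1-\beta)n}.$$
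For small $c$, the second term is at most $2^n/K$. Under bounded in-degree, each output of $\nu(\cdot,a)$ reads at most $k$ inputs, and each value of $j$ multiplies the depth by at most $p$. □

At the largest permitted level $K$, and for $J=o(\sqrt n/\log n)$, the size is $2^{n-\Omega(n/((J+1)\log n))}$. Two cases illustrate the hypothesis.

- Suppose each step is either deterministic or randomizes a constant fraction of the variables, with probabilities bounded away from zero and one. Then $J=0$, and the size is $2^{n-\Omega(n/\log n)}$.
- Suppose that, from every state, every policy deviates from the most likely outcome at most $\kappa$ times in expectation. Markov's inequality, restarted after each $\lceil2\kappa\rceil$ deviations, gives $J\le\lceil2\kappa\rceil\lceil\log(4H^2/\epsilon)\rceil$ at every level. For polylogarithmic $\kappa$, the size is $2^{n-n/\mathrm{polylog}(n)}$.

**Noisy Transitions.** When every step is noisy, a sharper bound holds. The *capacity* of the transition model is
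$$C=\min_\mu\max_{s,a}\ \mathrm{KL}\big(P(\cdot|s,a)\,\|\,\mu\big),$$
which equals the Shannon capacity of the channel from $(s,a)$ to $s'$. For example, if at each step all but $O(1)$ variables have probabilities in $[0.05,0.95]$, the uniform $\mu$ gives $C\le0.72n$. The *continuation value* is $U_\tau(s,a)=\sum_{s'}P(s'|s,a)V^*_\tau(s')$.

**Theorem 3.** *Fix a transition model of capacity $C$.*

*(a) For any rewards in $[0,1]$, even an arbitrary table, a network of size $2^{C+O(\sqrt n\log^2n)}$ and polynomial depth approximates all continuation values within $\epsilon/(2H)$. If the rewards have a polynomial-size circuit, there is an $\epsilon$-optimal DRP with these bounds.*

*(b) For some table of state rewards, every network that approximates $U_1$ within $1/4$ has size at least $2^{C-O(\sqrt n\log n)}$.*

*Proof.* For a distribution $\mu$, let $\tilde\mu$ result from flipping each bit independently with probability $1/n$. Then $\tilde\mu\ge\mu/4$, and changing one bit changes $\log\tilde\mu$ by at most $\log n$.

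For a transition distribution $P=P(\cdot|s,a)$, put $\iota(y)=\log(P(y)/\tilde\mu(y))$. Under $P$, its mean is $\mathrm{KL}(P\|\tilde\mu)$. The quantity $-\log P(y)$ is a sum of $n$ independent nonnegative variables, each with second moment at most 3. It therefore falls $t$ below its mean with probability at most $e^{-t^2/(6n)}$ (Maurer 2003). The bounded differences and Efron–Stein inequalities apply to $\log\tilde\mu(y)$. Together these give
$$\Pr\big[\iota>\mathbb E\iota+2\sqrt n\log^2n\big]=n^{-\omega(1)},\qquad\mathrm{Var}(\iota)=O(n\log^2n). \tag{3}$$

(a) Let $\mu$ attain $C$, and set $\Gamma=C+2+2\sqrt n\log^2n$. Draw $y_1,\dots,y_m$ from $\tilde\mu$, and estimate $U_\tau(s,a)$ by
$$\frac1m\sum_{i=1}^m\min\Big\{\frac{P(y_i|s,a)}{\tilde\mu(y_i)},\,2^\Gamma\Big\}\,V^*_\tau(y_i).$$
By (3), the bias is $n^{-\omega(1)}$. Each term lies in $[0,H2^\Gamma]$ and has second moment at most $H^22^\Gamma$. Bernstein's inequality and a union bound show that some sample of size $m=2^\Gamma p$ has error at most $\epsilon/(4H)$ for all $(s,a,\tau)$. Fix that sample. Each term is computed to sufficient precision by a polynomial-size circuit, and an adder tree sums the terms. The policy follows from $Q^*_\tau=R+U_{\tau-1}$.

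(b) By (3) and Chebyshev's inequality, there is $t=O(\sqrt n\log n)$ such that always $\Pr[\iota\ge\mathbb E\iota-t]\ge0.9$. Put $m=\lfloor2^{C-t}/80\rfloor$. We may assume $m\ge2$.

Choose any transition distribution $P_1$, and let $B_1=\{0,1\}^n$. Given $P_1,\dots,P_{i-1}$ with $i\le m$, let $\mu$ be their average. By the definition of $C$, some transition distribution $P_i$ has $\mathrm{KL}(P_i\|\tilde\mu)\ge C$. The set $B_i=\{y:P_i(y)\ge2^{C-t}\tilde\mu(y)\}$ satisfies
$$P_i(B_i)\ge0.9,\qquad\sum_{j<i}P_j(B_i)\le4m\,\tilde\mu(B_i)\le1/20.$$
Summing over $i$ shows that at least $m/2$ indices $j$ have $\sum_{i>j}P_j(B_i)\le0.1$. For these indices, the disjoint sets $B'_j=B_j\setminus\bigcup_{i>j}B_i$ satisfy $P_j(B'_j)\ge0.8$.

Choose any subfamily of these sets, and give reward one on its union and zero elsewhere. At the pair $(s,a)$ that produces $P_j$, the value $U_1$ is at least $0.8$ if $B'_j$ was chosen and at most $0.2$ otherwise. Hence at least $2^{m/2}$ distinct networks are needed. There are only $2^{O(S\log(S+n))}$ networks of size $S$, which proves the bound. □
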